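# Explaining Random Forests below the Monte Carlo Cost by Recombining Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potyka, Yin and Toni represent a random forest by a bipolar argumentation graph and use sampling to estimate how sufficient or necessary a reason is. For a forest of size $N$ and an event of probability $q$, relative error $\epsilon$ costs time $O(N/(\epsilon^2q))$. We improve this by cutting samples into pieces and recombining them. If the number of classes is fixed and every rule mentions at most $d$ features, the best possible exponent of $1/q$ is exactly the normalized exponent of clique detection in $d$-uniform hypergraphs. For $d=2$, it is below $0.791$. For rules of any length, with $\epsilon$ and the number of classes fixed, we replace $N/q$ by $\mathrm{poly}(N)+\mathrm{polylog}(N)/q$. We also show that the original argumentation graph is not faithful for three or more classes, and give one that is always faithful and has linear rather than quadratic size.

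## 1 Introduction and Related Work

A random forest [Bre01] classifies an input by letting many decision trees vote. One way to explain its behaviour is to find feature values that are sufficient or necessary for a class. Exact reasons are hard to compute [IM21] and can be long, so one often asks instead for the probability with which a reason holds [WMHK21].

Potyka, Yin and Toni [PYT23] approach this question in two steps. They first encode the forest as a bipolar argumentation graph (BAG) of quadratic size, whose labellings should correspond to the forest's decisions (their Propositions 2–4). They then express reasons as queries to a Markov network and estimate these by sampling (their Proposition 10). If the forest has size $N$ and the queried event has probability $q$, relative error $\epsilon$ takes time $O(N\epsilon^{-2}q^{-1})$ at constant confidence. The factor $1/q$ is the bottleneck when explaining a rare class, or when measuring how often a very good reason fails.

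We improve both steps. Say that a forest has *order $d$* if each rule mentions at most $d$ different features. This holds, for instance, if the trees have depth at most $d$.

- **Bounded order.** For a fixed order $d$ and number of classes, we determine the optimal exponent of $1/q$ among algorithms polynomial in $N$. It equals the normalized exponent $\sigma_d$ of hyperclique detection (Proposition 2, our main result). In particular, $1/q$ drops to $q^{-0.791}$ for $d=2$.
- **Arbitrary forests.** With $c$ classes, time $c\,\epsilon^{-2}q^{-1}\mathrm{polylog}(N)+N^{O(\log(1/\epsilon))}$ suffices (Proposition 3). A smaller exponent of $1/q$ would give an exponential speedup for unrestricted CNF-SAT (Proposition 4).
- **The encoding.** The faithfulness results of [PYT23] fail for three or more classes. We give a linear-size BAG that is faithful for any number of classes (Proposition 1).

Later work on forests uses independent sampling or SAT-based approximate counting [IMM24], decision diagrams [NGA+26], or compilation into circuits [JD26]. We know of no earlier algorithm for these queries that is polynomial in $N$ with an exponent of $1/q$ below one, even for order two.

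The closest techniques come from elsewhere. Williams [Wil05] solves weighted binary constraint problems by splitting the variables into three groups and finding triangles. His running time is the size of the entire input space raised to the power $\omega/3$, where $\omega$ is the matrix multiplication exponent. We use his reduction, but replace that size by $1/q$. Bounds below $1/q$ are known for sampling from 2-CNFs and solving 3-CNFs [CNW17]. Building on [DLM22], Censor-Hillel, Even and Vassilevska Williams [CEV25] reduce approximate counting to searching product sets of size about $1/q$. Their partition of the coordinates is fixed, so a single factor may account for the whole size, and then nothing is saved. Our key step is to show that moving the boundaries between the factors makes all of them small. To turn coarse estimates into accurate ones, we follow an idea of Sinclair and Jerrum [SJ89], implemented by particle splitting [KH51].

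All proofs are in the appendix.

## 2 Random Forests and Their Input Space

We use the setting of [PYT23]. A forest $\mathcal F$ has $t$ trees, $k\ge1$ features and a set $\mathcal C$ of $c$ classes. A tree is a set of rules, exactly one of which is *active* on each input. A rule concludes a class from a conjunction of literals, which are equality tests, threshold tests or their negations. Let $v_y(x)$ be the number of active rules that conclude $y$. The output $\mathrm O(x)$ is the class maximizing $v_y(x)$. If the maximum is tied, then $\mathrm O(x)=\bot$ and $x$ is *ambiguous*.

A finite domain is partitioned into singletons, and a continuous domain into the intervals between the thresholds used by the forest. We number the parts of feature $i$ by $\Omega_i=\{0,\dots,n_i-1\}$, respecting their order. Inputs in the same parts are indistinguishable, so we work with
$$\Omega=\Omega_1\times\dots\times\Omega_k .$$
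After removing trivial tests, every literal has the form $x_i=j$, $x_i\ne j$, $x_i\ge j$ or $x_i<j$.

The *size* $N$ is the total number of classes, rules, literal occurrences and parts. Thus $k,t,n_i\le N$. We assume $N\ge8$. Logarithms have base two, and running times refer to a randomized word RAM that can draw uniform integers from a given range.

## 3 A Linear-Size Explanation BAG

A BAG consists of arguments, attacks and supports. Consider a labelling of the arguments by *in* and *out*. For a given argument, let $\mathrm{att}$ and $\mathrm{sup}$ count its attackers and supporters that are in. The labelling is *bi-stable* [Pot21] if every argument is

1. in exactly when $\mathrm{att}=0$ or $\mathrm{sup}>\mathrm{att}$, and
2. out exactly when $\mathrm{att}>\mathrm{sup}$.

In particular, $\mathrm{att}=\mathrm{sup}>0$ cannot occur.

The BAG of [PYT23] has a feature argument for every part, a rule argument for every rule, and a class argument $A_y$ for every class. A rule argument supports its own class and attacks all others. This tests for an absolute majority, whereas the forest uses a plurality.

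**Example 1.** Let four constant trees vote $1,1,2,3$. The forest always outputs $1$, but $A_1$ has $\mathrm{att}=\mathrm{sup}=2$. There is no bi-stable labelling, so completeness fails. If seven constant trees vote $1,1,1,2,2,3,3$, bi-stable labellings exist but reject $A_1$. Hence correctness fails too.

Propositional encodings handle plurality by comparing pairs of classes [IMM24, JD26]. We instead add auxiliary arguments that represent the winning score. The same device, the order encoding familiar from SAT solving, removes the quadratic number of attacks issued by feature arguments.

**Proposition 1 (Faithfulness).** *For every forest, one can construct in time $O(N\log N)$ a BAG with $O(N)$ arguments and edges whose bi-stable labellings are in bijection with the non-ambiguous $x\in\Omega$. It contains all feature, rule and class arguments. Among these, the labelling for $x$ accepts precisely the parts of $x$, the rules active on $x$, and $A_{\mathrm O(x)}$.*

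## 4 Approximating Explanation Queries

The Markov network of [PYT23] does use plurality. Its distribution $P_{\mathcal F}$ is uniform on the non-ambiguous elements of $\Omega$. By Proposition 1, it is therefore uniform on the bi-stable labellings of our BAG. For a partial feature assignment $\mathbf v$, the queries $P_{\mathcal F}(y\mid\mathbf v)$ and $P_{\mathcal F}(\mathbf v\mid y)$ measure how sufficient and how necessary $\mathbf v$ is for $A_y$.

**Definition 1 (Estimation Problem).** An *event* is a set
$$E=\{x\in S_1\times\dots\times S_k:\ \mathrm O(x)\in Y\},$$
where $S_i\subseteq\Omega_i$ and $Y\subseteq\mathcal C\cup\{\bot\}$. Its *density* is $p=|E|/|\Omega|$. Given a forest, an event, $q\in(0,1]$ and $\epsilon,\delta\in(0,1/2]$, the task is to return $\hat p$ such that, with probability at least $1-\delta$,
$$|\hat p-p|\le\epsilon\max\{p,q\}.$$

The ambiguous inputs form an event, and so do the counterexamples to a proposed sufficient reason. Each query above is a ratio of two densities. If the numerator is at least $q$, solving two estimation problems with parameters $\epsilon/3$ and $\delta/2$ gives the query with relative error $\epsilon$.

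Proposition 10 of [PYT23] asks for $3\ln(2/\delta)/(\epsilon^2P)$ samples that satisfy the condition, where $P$ is the value of the query. If the numerator has density $q$, collecting them takes $3\ln(2/\delta)/(\epsilon^2q)$ iterations in expectation. The bound to beat is thus
$$O\big(N\epsilon^{-2}q^{-1}\log(1/\delta)\big).\tag{1}$$
Features in the condition can also be fixed before sampling. This benefits our algorithms equally, since it just replaces some $\Omega_i$ by singletons.

### 4.1 Recombining Samples

In this subsection, $E$ is any nonempty subset of a product $\Omega$ whose factors have size at most $N$, and $p$ is its density. For a prefix $u=(x_1,\dots,x_j)$, let $p(u)$ be the probability that a uniform completion of $u$ lies in $E$. Define
$$\lambda_j(x)=\frac{p(x_1,\dots,x_j)}{p(x_1,\dots,x_{j-1})},\qquad \lambda_I(x)=\prod_{j\in I}\lambda_j(x),$$
with $0/0=1$. Intuitively, $\lambda_j(x)$ measures how much feature $j$ helps $x$ to reach $E$. Our algorithms never compute these numbers. Although they are defined through prefixes, they control conditioning on any set of features.

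**Lemma 1.** *Let $x$ be uniform in $\Omega$. For every set $I$ of features, assignment $z$ to $I$ and $\Lambda>0$,*
$$\Pr\big[x\in E\text{ and }\lambda_I(x)\le\Lambda\ \big|\ x_I=z\big]\le p\Lambda .$$

**Definition 2 (Recombination).** Fix $r\ge2$. A *cut* $0=j_0\le j_1\le\dots\le j_r=k$ divides the features into the possibly empty blocks $I_h=\{j_{h-1}+1,\dots,j_h\}$. A *recombination* of $x^1,\dots,x^R\in\Omega$ is obtained by choosing a cut and indices $i_1,\dots,i_r$, and copying block $I_h$ from $x^{i_h}$.

There are at most $K=(k+1)^{r-1}$ cuts. We set $a=8rKN$.

**Example 2.** Let $E$ require the first $3\ell$ of $k\ge9\ell$ Boolean features to be $1$, so that $p=8^{-\ell}$. Among $O(2^\ell)$ samples, one is likely to have the first $\ell$ features right, another the next $\ell$, and a third the following $\ell$. These three recombine into a point of $E$. With the cut fixed at $k/3$ and $2k/3$, we would need about $8^\ell$ samples.

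Up to a factor polynomial in $N$, every set behaves in this way.

**Lemma 2.** *If $R\ge a\,p^{-1/r}$, then with probability at least $3/4$, some recombination of $R$ independent uniform samples lies in $E$.*

### 4.2 Forests of Bounded Order

To exploit Lemma 2, we must search the recombinations without listing them.

**Definition 3 (Hyperclique Exponent).** Let $r>d\ge2$. An instance of $\mathrm{HC}(d,r)$ specifies, for every $d$-element set $T\subseteq\{1,\dots,r\}$, a set of *allowed* tuples in $\{1,\dots,R\}^T$. It asks whether some $(i_1,\dots,i_r)$ has an allowed restriction to every $T$. Let $\sigma_d$ be the infimum of $\tau/r$ over all $r>d$ and $\tau\ge d$ for which $\mathrm{HC}(d,r)$ has a bounded-error algorithm with running time $O(R^\tau)$.

This is the usual partite form of finding an $r$-clique in a $d$-uniform hypergraph. Exhaustive search gives $\sigma_d\le1$. Triangle detection by matrix multiplication [IR78] and the bound $\omega<2.372$ [DWZ23] give
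$$\sigma_2\le\omega/3<0.791 .$$

Fix $c$, $d$ and an $O(R^\tau)$-time algorithm for $\mathrm{HC}(d,r)$, and put $\Gamma=4K(2a)^r=N^{O(1)}$. We may assume that $q$ is a power of two by rounding it down. The number of samples at which recombinations begin to hit $E$ gives a coarse estimate of its density.

**Lemma 3.** *Let $E$ be an event of a forest of order $d$ with $c$ classes, and let $0<\eta\le1/2$. There is a procedure $\mathrm{coarse}(u)$ that, given a prefix $u$, returns a power of two $g\in[q,1]$ such that, with probability at least $1-\eta$,*
$$\tfrac12\max\{p(u),q\}\le g\le\Gamma\max\{p(u),q\}.\tag{2}$$
*It runs in time $N^{O(1)}q^{-\tau/r}\log^2(2/q)\log(1/\eta)$.*

The algorithm in Figure 1 uses these estimates to guide sampling. A *particle* is a prefix together with its coarse estimate. Particles multiply when their estimate increases and may be deleted when it decreases. The parameters are
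$$J=\lceil32kN\Gamma/\epsilon^2\rceil,\qquad Q=64\Gamma(k+1)J,\qquad \eta=\frac1{16(Q+1)}.$$

```
Input:  forest, event E, parameters q and ε
Output: estimate for the density of E

θ ← coarse(empty prefix)
P[0] ← J copies of (empty prefix, θ)
FOR j = 1 TO k:
|  P[j] ← empty list
|  FOR EACH (u, g) IN P[j-1]:
|  |  u' ← u extended by a uniform value from Ω_j
|  |  g' ← coarse(u')
|  |  IF g' ≥ g: add g'/g copies of (u', g') to P[j]
|  |  ELSE: add (u', g') to P[j] with probability g'/g
RETURN (1/J) · (sum of θ/g over all (u, g) in P[k] with u ∈ E)
```

*Figure 1: The estimation algorithm. All calls use fresh randomness. It stops and returns $0$ as soon as more than $Q$ particles have been created.*

Call $s\ge0$ *achievable* for a family of forests if, for some constant $C$, their estimation problem can be solved in time
$$O\big(N^C\,\epsilon^{-2}\,q^{-s}\,\log(1/\epsilon)\log(1/\delta)\big).$$

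**Proposition 2 (Optimal Exponent).** *Fix $c,d\ge2$. For forests of order $d$ with $c$ classes, every $s>\sigma_d$ is achievable, and no $s<\sigma_d$ is achievable. In particular, $s=0.791$ is achievable for order two.*

There is no restriction on the number of trees, features or thresholds, and neither direction uses a complexity assumption.

The hyperclique hypothesis [LVW18] asserts that $\sigma_d=1$ for all $d\ge3$. It is reported to have been refuted in 2026; see the overview in [Unp26]. We have not verified this, and none of our proofs uses it. By Proposition 2, a counterexample for any $d\ge3$ gives an exponent below one for all orders up to $d$. This includes the forests with four leaves per tree used in the hardness proofs of [PYT23].

### 4.3 Arbitrary Forests

Recombination also helps when rules are long. A rule holds on a combination of two pieces exactly when it holds on both pieces. The votes on all combinations are therefore entries of a matrix product. Here we cannot afford to try all cuts, so we split the features at random. For a rare event, both sides are then likely to matter.

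**Lemma 4.** *Let $E\subseteq\Omega$ have density $p>0$ and put $\beta=1/\log N$. Choose $x\in E$ and $I\subseteq\{1,\dots,k\}$ uniformly and independently. For every $H>0$,*
$$\Pr[\lambda_I(x)<H]\le(Hp^{1/4})^\beta .$$

Together with Lemma 1, this shows that the $H^2$ combinations of $H$ samples are almost as informative about a sufficiently rare event as $H^2$ independent samples.

**Proposition 3.** *For arbitrary forests, the estimation problem can be solved in time*
$$\Big(c\,\epsilon^{-2}q^{-1}\,\mathrm{polylog}(N)+N^{O(\log(1/\epsilon))}\Big)\log(1/\delta).$$

For fixed $c$ and $\epsilon$, the factor $N$ in (1) thus becomes polylogarithmic once $1/q$ exceeds a fixed polynomial in $N$. The next result explains why Proposition 2 bounds both the order and the number of classes.

**Proposition 4.** *Suppose that $s$ is achievable for all forests with two classes, or for all forests of order one. Then satisfiability of CNF formulas with $n$ variables, length $L$ and unrestricted clause width can be decided with bounded error in time $2^{sn}L^{O(1)}$.*

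To our knowledge, no such algorithm with $s<1$ is known. The recent subexponential algorithms for bounded clause width do not by themselves provide one [KPS+26].

## 5 Conclusions and Future Work

We gave a faithful linear-size BAG for forests with any number of classes, and showed that its explanation queries can be estimated faster than by independent sampling. For a fixed order and number of classes, the optimal dependence on the rarity of the event is exactly that of hyperclique detection.

The gains are asymptotic and concern rare events. Our polynomial factors are large, and we have not implemented the algorithms. We also do not improve the factor $\epsilon^{-2}$. It remains open whether this factor can be reduced, and whether the additive term in Proposition 3 can be made polynomial in both $N$ and $1/\epsilon$.

## Appendix: Proofs

### Proof of Proposition 1

*Weights.* We allow edges of weight $1$, $2$ or $3$, counted with multiplicity in $\mathrm{att}$ and $\mathrm{sup}$. To remove the weights, replace each argument $A$ by copies $A^1,A^2,A^3$. Replace an edge $(B,A)$ of weight $g$ by all edges $(B^i,A^j)$ with $i\le g$ and $j\le3$. The copies of $A$ have the same attackers and supporters, and hence the same label in every bi-stable labelling. The bi-stable labellings therefore correspond bijectively, and the size grows by a constant factor. Unspecified weights below are $1$.

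Note that an argument without supporters is in exactly when none of its attackers is in.

*Counters.* A counter of length $n$ has arguments $G_j,\bar G_j$ for $1\le j\le n$. The arguments $G_j$ and $\bar G_j$ attack each other, and $\bar G_j$ attacks $G_{j+1}$ for $j<n$. The bi-stability conditions say that $G_j$ and $\bar G_j$ have opposite labels, and that $G_{j+1}$ is in only if $G_j$ is in. Hence there is exactly one labelling for each *value* $\ell\in\{0,\dots,n\}$, in which $G_j$ is in iff $j\le\ell$.

*Features and rules.* Feature $i$ gets a counter $(G_{i,j},\bar G_{i,j})$ of length $n_i-1$, whose value we call $x_i$. The feature argument $A_{i,j}$ is attacked by $\bar G_{i,j}$ and $G_{i,j+1}$, whenever these exist. It is in iff $x_i=j$. It attacks a new argument $\bar A_{i,j}$, which is in iff $x_i\ne j$.

Every literal now has an argument that is in iff the literal is false. Each rule argument is attacked by these arguments for its literals. It is thus in iff the rule is active on $x$.

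*Classes.* Add an unattacked argument $\top$ and a counter $(W_j,\bar W_j)$ of length $t$, with value $\ell$. Let $m_y$ be the number of rules that conclude $y$. The class argument $A_y$ has

- supports of weight $2$ from these $m_y$ rule arguments,
- attacks of weight $2$ from all $W_j$ with $j\le\min\{t,m_y+1\}$, and
- a support from $\top$.

Then $\mathrm{sup}=2v_y(x)+1$ and $\mathrm{att}=2\min\{\ell,m_y+1\}$, which are never equal. Since $v_y(x)\le m_y$, the argument $A_y$ is in iff $v_y(x)\ge\ell$. Define $B_y$ in the same way, except that $\top$ attacks it instead of supporting it. Again no tie occurs, and $B_y$ is in iff $v_y(x)>\ell$.

*Guards.* Let $D_0$ be attacked by all $A_y$. It is in iff no class argument is in. Let $D_2$ be supported by all $A_y$ with weight $2$ and attacked by $\top$ with weight $3$. It is in iff at least two class arguments are in.

For each $X$ among $D_0$, $D_2$ and the $B_y$, add a guard that is supported by $\top$ and attacked by $X$. The guard is in if $X$ is out, and admits no label if $X$ is in.

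No edge enters a counter from outside, and the graph is acyclic outside the counters. Thus every pair $(x,\ell)$ extends to at most one bi-stable labelling. It extends to one iff no class has more than $\ell$ votes and exactly one has at least $\ell$. This means that $x$ is non-ambiguous and $\ell=\max_yv_y(x)$. The accepted class argument is then $A_{\mathrm O(x)}$.

Since $\sum_y(m_y+1)\le N$, there are $O(N)$ arguments and edges. Sorting the thresholds takes time $O(N\log N)$, and the rest takes linear time. ∎

### Proof of Lemma 1

We record three facts that are also used below.

1. $\lambda_j$ depends only on $x_1,\dots,x_j$. For fixed $x_1,\dots,x_{j-1}$, its average over $x_j$ is $1$.
2. $0\le\lambda_j\le N$.
3. $\mathbf 1_E(x)=p\prod_{j=1}^k\lambda_j(x)$.

The first holds because $p(u)$ is the average of $p(u')$ over the one-step extensions $u'$ of $u$. It implies the second. For $x\in E$, the product in the third fact telescopes to $1/p$. For $x\notin E$, the first prefix with $p(u)=0$ contributes a zero factor.

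By Fact 3, the indicator of the event in the lemma is at most $p\Lambda\prod_{j\notin I}\lambda_j(x)$. Fix $x_I=z$ and average over the remaining coordinates in decreasing order. By Fact 1, each step removes the last remaining factor. The result is $p\Lambda$. ∎

### Proof of Lemma 2

Put $\rho=p^{-1/r}$ and $\Lambda=N\rho$. We associate a cut with every $x\in E$. For $1\le h<r$, let $j_h$ be the least $j\ge0$ with $p(x_1,\dots,x_j)\ge p\rho^h$. These indices exist because $p(x)=1$, and they are nondecreasing. Set $j_0=0$ and $j_r=k$. For all $0\le h\le r$,
$$p\rho^h\le p(x_1,\dots,x_{j_h})\le Np\rho^h .$$
This is immediate if $j_h=0$ or $h=r$. Otherwise the upper bound follows from minimality and Fact 2. Taking ratios gives $\lambda_{I_h}(x)\le\Lambda$ for every block.

Fix a cut that is associated with the largest number of points. These points form a set $E'\subseteq E$ of density $p'\ge p/K$. For $T\subseteq\{1,\dots,r\}$, let $I_T=\bigcup_{h\in T}I_h$. On $E'$ we have $\lambda_{I_T}\le\Lambda^{|T|}$, so Lemma 1 gives
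$$\Pr[x\in E'\mid x_{I_T}=z]\le p\Lambda^{|T|}\quad\text{for all }z.\tag{3}$$

Let $X$ count the index tuples whose recombination along this cut lies in $E'$. Each recombination is uniform, so $\mathbb EX=R^rp'$.

Consider two index tuples that agree exactly in the positions $T$. Their recombinations share the blocks in $T$, and all their other blocks are independent. If $T=\emptyset$, the two points are independent. Otherwise, by (3), both lie in $E'$ with probability at most $p'p\Lambda^{|T|}$. There are at most $R^{2r-|T|}$ such ordered pairs. Since $R\ge8rK\Lambda$,
$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\frac p{p'}\sum_{T\ne\emptyset}\Big(\frac\Lambda R\Big)^{|T|}\le K\big(e^{r\Lambda/R}-1\big)\le\frac{2rK\Lambda}{R}\le\frac14 .$$
Chebyshev's inequality gives $\Pr[X=0]\le1/4$. ∎

### Proof of Lemma 3

*Searching the recombinations.* Given $R$ samples, we decide whether some recombination lies in $E$ by the method of [Wil05]. Consider each cut in turn. Assign every rule, and every constraint $x_i\in S_i$, to one $d$-element set $T$ of blocks that together contain all its features.

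For each $T$ and each tuple in $\{1,\dots,R\}^T$, check the constraints assigned to $T$. Also compute the vector of votes cast by the active rules assigned to $T$. This vector lies in $\{0,\dots,t\}^c$, and all these computations take time $O(NR^d)$.

Next, enumerate the families $(b_T)_T$ of vectors in $\{0,\dots,t\}^c$ whose sum gives an output in $Y$. For each family, form an instance of $\mathrm{HC}(d,r)$. A tuple for $T$ is allowed iff it satisfies the constraints assigned to $T$ and has vote vector $b_T$.

Some recombination lies in $E$ iff one of these instances, for one of the cuts, has a solution. There are at most $K(t+1)^{c\binom rd}=N^{O(1)}$ instances. Solving each $O(\log N)$ times and taking majorities decides the question with error at most $1/12$, in time $N^{O(1)}R^\tau$.

*Estimating $p(u)$.* For $g\in\{1,1/2,\dots,q\}$, draw $R=\lceil ag^{-1/r}\rceil\le2ag^{-1/r}$ independent uniform completions of $u$. Accept $g$ if the search reports a recombination in $E$. There are two cases of interest.

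- If $g\le p(u)$, apply Lemma 2 to the product space of completions of $u$. A recombination in $E$ exists with probability at least $3/4$.
- If $g\ge\Gamma p(u)$, the union bound shows that one exists with probability at most $KR^rp(u)\le K(2a)^r/\Gamma=1/4$.

The test therefore accepts in the first case, and rejects in the second, with probability at least $2/3$. Take the majority of $O(\log(\log(2/q)/\eta))$ repetitions for each $g$. With probability at least $1-\eta$, all values in the first case are then accepted and all in the second are rejected.

Return the largest accepted value, or $q$ if there is none. The result is at least $q$. If $p(u)\ge q$, some tested value lies in $(p(u)/2,p(u)]$ and is accepted. Finally, the result is either $q$ or less than $\Gamma p(u)$. This proves (2). The time bound follows from $R\le2aq^{-1/r}$. ∎

### Proof of Proposition 2

*Upper bound.* Given $s>\sigma_d$, choose $r$ and $\tau$ with $\tau/r<s$. Let $m=\max\{p,q\}$.

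We first analyze an idealized version of Figure 1. It has no limit on the number of particles, and every call to coarse is conditioned on satisfying (2). Fix the first answer $\theta\in[m/2,\Gamma m]$ and define
$$\Phi_j=\frac1J\sum_{(u,g)\in P[j]}\frac\theta g\,p(u),\qquad \Psi_j=\frac1J\sum_{(u,g)\in P[j]}\frac\theta g .$$
Then $\Phi_0=p$, $\Psi_0=1$, and $\Phi_k$ is the output.

Given $u'$ and $g'$, a particle $(u,g)$ has $g'/g$ children in expectation. Moreover, $p(u')$ has mean $p(u)$. Hence both sequences are martingales.

Let $Z$ be the total contribution of the children of $(u,g)$ to $J\Phi_{j+1}$. Its mean is $\theta p(u)/g$. By (2) and $p(u')\le Np(u)$,
$$0\le Z\le\max\{\theta/g,\ \theta/g'\}\,p(u')\le2N\theta .$$
Thus $\operatorname{Var}Z\le2N\theta\,\mathbb EZ$. Given the past, particles reproduce independently, so the conditional variance of $\Phi_{j+1}$ is at most $2N\theta\Phi_j/J$. Taking expectations and summing over $j$ gives
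$$\operatorname{Var}\Phi_k\le\frac{2kN\theta p}J\le\frac{2kN\Gamma m^2}J\le\frac{\epsilon^2m^2}{16}.$$
Therefore $|\Phi_k-p|>\epsilon m$ has probability at most $1/16$.

Every particle satisfies $1\le\Gamma(p(u)+q)/g$ by (2). Summing over $P[j]$ gives
$$\mathbb E|P[j]|\le\frac{J\Gamma}\theta\,\mathbb E[\Phi_j+q\Psi_j]=\frac{J\Gamma(p+q)}\theta\le4\Gamma J .$$
By Markov's inequality, more than $Q$ particles are created with probability at most $1/16$.

The actual algorithm makes at most $Q+1$ calls to coarse. Each can be coupled with its idealized version so that they differ with probability at most $\eta$. This adds at most $1/16$ to the failure probability, which is thus at most $3/16$ in total. The median of $O(\log(1/\delta))$ independent runs fails with probability at most $\delta$.

Since $Q=N^{O(1)}\epsilon^{-2}$, Lemma 3 gives the required running time. The factor $\log^2(2/q)$ is absorbed because $\tau/r<s$.

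*Lower bound.* Suppose that $s$ is achievable with constant $C\ge1$. Given an instance of $\mathrm{HC}(d,r)$, take $r$ ordinal features with $R$ values each. For each of the $b=\binom rd$ sets $T$, build a tree that determines the features in $T$ by binary search. It votes $1$ if their tuple is allowed and $0$ otherwise. Add $b-1$ constant trees that vote $0$, much as in the hardness proof of [PYT23].

This forest has order $d$ and size $O(R^{d+1})$. It outputs $1$ exactly on the solutions of the instance. With $q=R^{-r}$, the event $\mathrm O(x)=1$ has density either $0$ or at least $q$. An estimate with $\epsilon=\delta=1/3$ distinguishes these cases in time $O(R^{C(d+1)+sr})$. Hence
$$\sigma_d\le s+C(d+1)/r$$
for every $r>d$. As $C$ does not depend on $r$, we obtain $\sigma_d\le s$. ∎

### Proof of Lemma 4

Let $\phi(z)=\frac12\big(z^{1+\beta/4}+z^{1-3\beta/4}\big)$. For $0<z\le N$ we have $z^\beta\le2$, and $\beta\le1/3$. Therefore
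$$\phi''(z)=\frac\beta8\,z^{-1-3\beta/4}\Big[\Big(1+\frac\beta4\Big)z^\beta-3\Big(1-\frac{3\beta}4\Big)\Big]<0,$$
because the bracket is at most $13/6-9/4$. So $\phi$ is concave on $[0,N]$.

By Facts 1 and 2 and Jensen's inequality, the average of $\phi(\lambda_j)$ over $x_j$ is at most $\phi(1)=1$. Averaging over the coordinates in decreasing order gives $\mathbb E_{x\in\Omega}\prod_j\phi(\lambda_j(x))\le1$.

By Fact 3, the uniform distribution on $E$ has density $\prod_j\lambda_j$ relative to the uniform distribution on $\Omega$, and this product equals $1/p$ on $E$. Each feature belongs to $I$ independently with probability $1/2$. Consequently,
$$p^{-\beta/4}\,\mathbb E_{x\in E,\,I}\big[\lambda_I^{-\beta}\big]=\mathbb E_{x\in E}\prod_j\frac{\lambda_j^{\beta/4}+\lambda_j^{-3\beta/4}}2=\mathbb E_{x\in\Omega}\prod_j\phi(\lambda_j)\le1 .$$
The claim follows from Markov's inequality applied to $\lambda_I^{-\beta}$. ∎

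### Proof of Proposition 3

We use Coppersmith's theorem [Cop82] in the form given in [Wil14]: the integer product of an $H\times H^{0.1}$ matrix and an $H^{0.1}\times H$ matrix with entries in $\{0,1\}$ can be computed in time $H^2\,\mathrm{polylog}(H)$. Set
$$H=N^{10},\qquad p^*=H^{-4}(\epsilon/128)^{4\log N},\qquad m=\max\{p,q\}.$$
Note that $1/p^*=N^{O(\log(1/\epsilon))}$.

*Frequent events.* With $O(1/(\epsilon^2p^*))$ independent samples, compute an estimate whose error is at most $\epsilon\max\{p,p^*/4\}$ with probability at least $15/16$. Suppose this bound holds. If the estimate is at least $p^*/2$, then $p\ge p^*/4$. Its error is then at most $\epsilon p$, and we return it. Otherwise $p<p^*$, and we continue.

*Rare events.* Choose a uniform set $I$ of features, with complement $\bar I$. A *grid* consists of the $H^2$ points $(x^i_I,x^j_{\bar I})$ formed from $H$ independent uniform samples. Generate $G=\lceil192/(\epsilon^2qH^2)\rceil$ independent grids. Return the fraction of their points that lie in $E$, counted with multiplicity. This is exact if $p=0$, so assume $p>0$.

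Let $E'$ consist of the $x\in E$ with $\lambda_I(x)\ge H$ and $\lambda_{\bar I}(x)\ge H$, and let $p'$ be its density. Lemma 4 and $p<p^*$ give
$$\mathbb E_I[p-p']\le2p\,(Hp^{1/4})^\beta\le\epsilon p/64 .$$
Write the returned value as $X'+X''$, where $X'$ counts the points in $E'$ and $X''$ those in $E\setminus E'$.

Given $I$, the variable $X''$ is nonnegative with mean $p-p'$. Hence $\mathbb E|X''-(p-p')|\le\epsilon p/32$. By Markov's inequality, this deviation exceeds $\epsilon m/2$ with probability at most $1/16$.

Now fix $I$. Since $\lambda_I\lambda_{\bar I}=1/p$ on $E$, both factors are at most $1/(pH)$ on $E'$. By Lemma 1, the probability of $E'$ given any value of $x_I$, or of $x_{\bar I}$, is at most $1/H$. Two different grid positions in the same row or column therefore both lie in $E'$ with probability at most $p/H$. Two positions in different rows and columns are independent. The number of points of one grid in $E'$ thus has variance at most
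$$H^2p+2H^3\cdot p/H=3H^2p .$$
It follows that $\operatorname{Var}X'\le3p/(GH^2)\le\epsilon^2m^2/64$. By Chebyshev's inequality, $|X'-p'|>\epsilon m/2$ has probability at most $1/16$.

The total failure probability is at most $3/16$. Taking the median of $O(\log(1/\delta))$ runs reduces it to $\delta$.

*Running time.* For each grid and class $y$, form two matrices. The first records which samples satisfy the literals on $I$ of each rule that concludes $y$. The second does the same for $\bar I$. Padding to $N=H^{0.1}$ rules and multiplying the first by the transpose of the second gives $v_y$ at all grid points.

Building the matrices, and checking the constraints $x_i\in S_i$ for each row and column, takes time $O(HN)$ per class. A grid therefore costs $cH^2\,\mathrm{polylog}(N)$. Since $GH^2\le192/(\epsilon^2q)+H^2$, and the first stage takes time $N^{O(\log(1/\epsilon))}$, the bound follows. ∎

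### Proof of Proposition 4

Take a CNF formula with $b\ge1$ clauses and use its variables as features.

For two classes, build one tree per clause that votes $1$ if the clause holds and $0$ otherwise. Add $b-1$ constant trees that vote $0$. Class $1$ wins exactly on the satisfying assignments.

For order one, let $w_j$ be the width of clause $j$ and let $w=\max\{2,w_1,\dots,w_b\}$. Class $1$ receives $w$ constant votes. Clause $j$ has its own class $y_j$, which receives $w-w_j$ constant votes. For each literal in clause $j$, add a tree with one test. It votes $y_j$ if the literal is false, and otherwise votes for a class used by no other tree. Class $y_j$ has fewer than $w$ votes iff clause $j$ holds, and each private class has at most one vote. Again, class $1$ wins exactly on the satisfying assignments.

Both forests have size $L^{O(1)}$. Estimating the density of the event $\mathrm O(x)=1$ with $q=2^{-n}$ and $\epsilon=\delta=1/3$ decides satisfiability in the stated time. ∎
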